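# Source Design for Reward Transfer: Minimax Rates for a Myopic Expert without an Anchor

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning determines a reward only up to shaping, and guarantees for transferring it typically assume that a correct normalization, or anchor, is known. A controlled source environment offers another option: choose its dynamics so that the ambiguity does little harm. We determine how well this can be done when the expert has effective horizon $H_1$ and the target is more patient. A replica of the target can be useless. Nevertheless, every target with $n$ states admits a source on the same states in which any bounded reward that explains the expert has per-step target regret $O(n^3H_1^{-1/(n-1)})$. The bound does not depend on the target's discount, transition probabilities, or number of actions. No source and no estimator improves the exponent. For cloning a rational expert, the optimal exponent is $1/n$. When the target horizon $H_2$ is fixed and the number of states is unrestricted, the minimax regret has order $1-H_1/H_2$ and the replica attains it.

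## 1 Introduction

A driver on a test track or a clinician at a simulator works in an environment that somebody built. The policy learned from them is meant for a different one. Inverse reinforcement learning (IRL) connects the two by recovering a reward in the source and optimizing it in the target. Demonstrations determine that reward only up to potential shaping (Ng et al., 1999; Cao et al., 2021), and shaping that is invisible in the source can change the optimal target policy. Hao et al. (2026) select one reward through an anchor, which prescribes its mean under a fixed policy at every state, and bound the statistical error of transferring it. A wrong anchor leaves a bias that more demonstrations cannot remove.

We ask whether the source can be built so that the anchor hardly matters. If the expert discounts as the target does, a replica of the target suffices. The difficulty arises when the expert is less patient, as in the sepsis experiment of Hao et al., where the two horizons are 20 and 40. The target may then depend on events too slow for the expert to care about. The designer can make these events more frequent, but must preserve the target's trade-offs without knowing the reward.

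We show that this is always possible, at a price that does not depend on how slow or patient the target is. A target with $n$ states has only $n$ relevant time scales. A large gap between consecutive scales can be narrowed to a factor $1/\varepsilon$ at a cost proportional to $\varepsilon$, simultaneously for all rewards. For some targets, the gaps cannot be narrowed further.

**Contributions.**

- We formulate source design for reward transfer without an anchor, and construct sources by compressing the target's time scales.
- We prove that the minimax regret over $n$-state targets has order $H_1^{-1/(n-1)}$, up to a factor $O(n^3)$.
- We prove that the corresponding rate for cloning a rational expert is $H_1^{-1/n}$, and give a finite-sample cloning bound for soft experts.
- We prove that, with no limit on the number of states, design improves on a replica by at most a constant factor in the worst case.

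## 2 Problem Setup: Source Design for Target Control

**Environments.** The source ($k=1$) and the target ($k=2$) share a state space $\mathcal S$ of size $n\ge2$, a finite action space $\mathcal A$, and an unknown reward $r^\star(s,a)$. Environment $k$ has kernel $P_k$, discount $\gamma_k\in[0,1)$, horizon $H_k=1/(1-\gamma_k)$, and temperature $\tau_k$. We call a state-action pair a *row*. The symbols $c$ and $C$ denote positive absolute constants.

**Soft control.** Policies are stationary and may be randomized. Reference policies are uniform. Let $d_s^\pi$ be the discounted occupancy of $\pi$ in the target from state $s$, normalized to be a distribution on rows. Per-step value and regret are

$$
J_s(\pi;r)=\langle d_s^\pi,\ r-\tau_2\log(|\mathcal A|\pi)\rangle,\qquad
\mathrm{Reg}(\pi;r)=\max_{s,\pi'}\{J_s(\pi';r)-J_s(\pi;r)\}.
$$

**Expert.** The expert follows the source soft-optimal policy $\pi_1^\star$ for $r^\star$. Its discount $\gamma_1$ and temperature $\tau_1$ are known and cannot be changed.

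**Design.** The designer knows the target, but not $r^\star$, and chooses any kernel $P_1$ on the same states and actions. As in the main analysis of Hao et al. (2026), the policy $\pi_1^\star$ is then observed exactly.

**Learning objective.** Fix a reward bound $R>0$. For positive temperatures, define

$$
\mathfrak R_{\rm IRL}(P_1)=\inf_{\widehat\pi}\ \sup_{\|r^\star\|_\infty\le R}\mathrm{Reg}\bigl(\widehat\pi(\pi_1^\star);r^\star\bigr).
$$

The infimum is over all rules that map the observed policy to a target policy, and the rule may depend on both environments.

For $\tau_1=\tau_2=0$, the cloning risk $\mathfrak R_{\rm BC}(P_1)$ is the supremum of $\mathrm{Reg}(\pi_1^\star;r^\star)$ over $\|r^\star\|_\infty\le R$ and deterministic source-optimal $\pi_1^\star$. Tie-breaking does not affect this supremum, since an arbitrarily small change of reward makes any such policy uniquely optimal.

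### 2.1 Reward ambiguity and anchor sensitivity

Let $(B_kv)(s,a)=v(s)-\gamma_k(P_kv)(s,a)$, and let $U_k$ be the range of $B_k$. This shaping space has dimension $n$ and contains the constants. For $\tau_k>0$, the soft Bellman equation says that $\pi$ is soft-optimal for $r$ exactly when

$$
r-\tau_k\log\pi\in U_k. \tag{1}
$$

The rewards that explain the expert therefore form the set $r^\star+U_1$. An anchor selects one of them.

Target shaping has the same value under every policy:

$$
\langle d_s^\pi,B_2V\rangle=(1-\gamma_2)V(s). \tag{2}
$$

We measure how far source shaping is from this property by

$$
\mathrm{osc}(w)=\max_{s,\pi,\pi'}\langle d_s^\pi-d_s^{\pi'},w\rangle,\qquad
\mathrm{sen}(P_1)=\max\{\mathrm{osc}(w):w\in U_1,\ \|w\|_\infty\le1\}.
$$

We also use the norm $\|w\|_{\rm occ}=\max_{s,\pi}\langle d_s^\pi,|w|\rangle$. The seminorm $\mathrm{osc}$ vanishes on $U_2$ and is at most $2\|\cdot\|_{\rm occ}$.

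**Lemma 2.1 (Regret and anchor sensitivity).** *If $\widehat r$ explains the expert and $\widehat\pi$ is target-optimal for $\widehat r$, then $\mathrm{Reg}(\widehat\pi;r^\star)\le\mathrm{sen}(P_1)\|\widehat r-r^\star\|_\infty$. Moreover,*

$$
\tfrac R2\,\mathrm{sen}(P_1)-\tau_2\log|\mathcal A|\ \le\ \mathfrak R_{\rm IRL}(P_1)\ \le\ 2R\,\mathrm{sen}(P_1).
$$

The replica $P_1=P_2$ can fail with two states. Let one action stay and another switch with probability $\eta$, where $H_1\ll1/\eta\ll H_2$. Then $H_1(B_1v)(s,a)$ is close to $v(s)$. The expert thus reveals almost nothing about which state is better, and $\mathrm{sen}(P_1)$ approaches its largest possible value, 2.

## 3 Time-Scale Compression of the Target Dynamics

A *rate table* consists of a number $\delta>0$ and jump rates $p(s,a,t)\ge0$ for $t\ne s$. It defines the operator

$$
(B[\delta,p]v)(s,a)=\delta v(s)+\sum_{t\ne s}p(s,a,t)\{v(s)-v(t)\}.
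$$

Suppose every row satisfies

$$
\delta+\sum_{t\ne s}p(s,a,t)\le H_1\delta. \tag{3}
$$

Then the table defines a source: set $\gamma_1P_1(t\mid s,a)=p(s,a,t)/(H_1\delta)$ and put the remaining probability on $s$. For this source, $B_1=B[\delta,p]/(H_1\delta)$.

From now on, $(\delta,p)$ denotes the target table, with $\delta=1-\gamma_2$ and $p(s,a,t)=\gamma_2P_2(t\mid s,a)$. Its operator is $B_2$.

### 3.1 Fluxes and time scales

What matters about a transition is how often some policy can use it. For $s\ne t$, define its flux and conductance by

$$
f(s,t)=\max_{s_0,\pi}\sum_a d_{s_0}^\pi(s,a)\,p(s,a,t),\qquad
c(s,t)=\max\{f(s,t),f(t,s),\delta\}.
$$

Each flux is computed by solving one MDP.

**Lemma 3.1 (Flux inequality).** *For every $V$ and all $s\ne t$,*

$$
c(s,t)\,|V(s)-V(t)|\le2\|B_2V\|_{\rm occ}.
$$

Take a maximum spanning tree for the conductances. Number its edges so that their conductances satisfy $c_1\ge\dots\ge c_{n-1}$, and put $c_n=\delta$. These are the $n$ time scales. Let $i(s,t)$ be the largest index on the tree path from $s$ to $t$. Maximality of the tree gives $c(s,t)\le c_{i(s,t)}$.

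Fix $0<\varepsilon\le1/(16n^3)$ and a starting level $i_0\in\{1,2\}$. Define multipliers

$$
\lambda_i=\varepsilon/c_{i_0}\quad(i\le i_0),\qquad
\lambda_{i+1}=\max\{\lambda_i,\ \varepsilon\lambda_ic_i/c_{i+1}\}\quad(i_0\le i<n).
$$

The *compressed table* is

$$
\delta'=\lambda_n\delta,\qquad p'(s,a,t)=\lambda_{i(s,t)}\,p(s,a,t).
$$

From level $i_0$ on, it keeps each ratio $c_i/c_{i+1}$ that is at most $1/\varepsilon$, and replaces each larger ratio by $1/\varepsilon$.

**Theorem 3.2 (Time-scale compression).** *The compressed table satisfies the following.*

*(a) $\varepsilon^{n+1-i_0}\le\delta'\le\varepsilon$.*

*(b) $\sum_ad(s,a)p'(s,a,t)\le\varepsilon$ for every target occupancy $d$ and every pair with $i(s,t)\ge i_0$.*

*(c) $\mathrm{osc}(u)\le8n^3\varepsilon\|u\|_{\rm occ}$ for every $u$ in the range of $B[\delta',p']$.*

### 3.2 Two source environments

The compressed table need not satisfy (3), because a rarely occupied row can have an enormous rate. Such rows can be slowed down at little cost. For $i_0=1$, this completes the construction. For $i_0=2$, the endpoints of the first tree edge need a separate correction.

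**Proposition 3.3 (Sources for cloning and for reward transfer).** *Let $0<\varepsilon\le1/(16n^3)$.*

*(a) If $H_1\ge2\varepsilon^{-n}$, there is a source with the following property. Let $w\in U_1$ and $M\ge0$. Suppose $w\ge-M$ on all rows and $w\le M$ on the support of a policy $\widehat\pi$. Then*

$$
\langle d_s^\pi-d_s^{\widehat\pi},w\rangle\le58n^3\varepsilon M\qquad\text{for all }s,\pi .
$$

*(b) If $H_1\ge16\varepsilon^{-(n-1)}$, there is a source with $\mathrm{sen}(P_1)\le26n^3\varepsilon$.*

Part (a) allows $w$ to be arbitrarily large on rows that $\widehat\pi$ avoids. Cloning needs this, since it never learns how bad the rejected actions are. Part (b) uses a two-sided bound on $w$ and saves one factor of $1/\varepsilon$.

## 4 Minimax Regret and Finite-Sample Guarantees

### 4.1 Reward transfer

**Theorem 4.1 (Minimax rate for reward transfer).** *For $n\ge2$, $|\mathcal A|\ge4$, and $H_1\ge1$,*

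$$
\frac R{32}\,H_1^{-1/(n-1)}\ \le\ \sup_{P_2,\gamma_2,\tau_2}\ \inf_{P_1}\ \mathfrak R_{\rm IRL}(P_1)\ \le\ Cn^3R\,H_1^{-1/(n-1)}.
$$

*The upper bound holds for every action set. It is attained by optimizing in the target any reward that explains the expert and is bounded by $R$.*

An anchor therefore need not be correct. By Lemma 2.1, it need only select a reward of moderate size, and such a reward can be found by linear programming. For fixed $n$, worst-case regret $\varepsilon R$ requires an expert horizon of order $\varepsilon^{-(n-1)}$, and this suffices however large $H_2$ is.

The supremum includes low target temperatures. At any fixed temperature, the required horizon is still a power of the accuracy whose exponent grows linearly in $n$.

**Corollary 4.2 (Fixed target temperature).** *Let $|\mathcal A|\ge4$ and $\varepsilon_n=H_1^{-1/(n-1)}/16$. For every $\tau_2>0$,*

$$
\sup_{P_2,\gamma_2}\inf_{P_1}\mathfrak R_{\rm IRL}(P_1)\ \ge\ \min\left\{\frac{R\varepsilon_n}4,\ \frac{R^2\varepsilon_n^2}{2^{n+4}|\mathcal A|\tau_2}\right\}.
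$$

### 4.2 Behavior cloning

**Theorem 4.3 (Minimax rate for cloning).** *For $n\ge2$, $|\mathcal A|\ge4$, and $H_1\ge1$,*

$$
\frac R8\,H_1^{-1/n}\ \le\ \sup_{P_2,\gamma_2}\ \inf_{P_1}\ \mathfrak R_{\rm BC}(P_1)\ \le\ Cn^3R\,H_1^{-1/n}.
$$

*The upper bound holds for every action set.*

In a designed source, a myopic rational expert thus demonstrates a nearly optimal far-sighted policy, whatever its reward. Inverting choice probabilities, instead of copying choices, gains exactly one state in the exponent.

One demonstration per state suffices to clone a rational expert. The same source also works for a soft expert.

**Proposition 4.4 (Finite-sample cloning).** *Let $\tau_1=\tau_2=\tau>0$. In the source of Theorem 4.3, observe $m$ independent expert actions at each state, and let $\widehat\pi$ be their empirical frequencies. For $\alpha\in(0,1)$, put $\Lambda=|\mathcal A|\log(m+1)+\log(2n/\alpha)$. If $\|r^\star\|_\infty\le R$, then with probability at least $1-\alpha$,*

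$$
\mathrm{Reg}(\widehat\pi;r^\star)\le Cn^3(R+\tau\Lambda)H_1^{-1/n}+\tau\Lambda/m .
$$

### 4.3 Large state spaces

The preceding results fix $n$ and leave $H_2$ free. We now fix $H_2$ and leave $n$ free.

**Theorem 4.5 (Minimax optimality of the replica).** *For $1\le H_1\le H_2$ and $|\mathcal A|\ge3$,*

$$
cR\Bigl(1-\frac{H_1}{H_2}\Bigr)\ \le\ \sup_{n,P_2,\tau_2}\ \inf_{P_1}\ \mathfrak R_{\rm IRL}(P_1)\ \le\ 4R\Bigl(1-\frac{H_1}{H_2}\Bigr).
$$

*The replica attains the upper bound.*

The hard target is a deterministic corridor whose length is proportional to $H_2$. It is slow because it takes many steps to cross, so there is no gap between scales to narrow.

## 5 Related Work

**Reward ambiguity and transfer.** Characterization (1) is standard (Ng et al., 1999; Cao et al., 2021). Kalouptsidi et al. (2021) determine which counterfactuals in dynamic discrete choice are invariant to normalization. Hao et al. (2026) analyze statistical error once the anchor and both environments are given. Closest to our sensitivity is the work of Schlaginhaufen and Kamgarpour (2024), who bound transfer error by principal angles between shaping spaces. Their single-expert guarantee concerns targets near the source with the same discount. We optimize over the source and obtain bounds that are uniform over target dynamics and discounts.

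**Environment design for IRL.** Two sufficiently different sources identify the reward up to a constant (Cao et al., 2021; Rolland et al., 2022). Kleine Buening et al. (2024) and Villin et al. (2026) choose a sequence of environments adaptively. We keep the single source of Hao et al. An $n$-dimensional ambiguity then always remains, and the task is to make it harmless.

**Changing the discount factor.** Exact reductions to discounted problems are available under recurrence or transience conditions, with a horizon governed by return or absorption times (Akian and Gaubert, 2013; Feinberg and Huang, 2015). Morris (2012) computes a canonical form for the associated constraint matrices. Batra (2026) studies kernels with the same optimal actions for all rewards at a common discount. For a fixed kernel, Grand-Clément and Petrik (2023) give an instance-dependent discount beyond which optimal policies stop changing. Our reduction is approximate, and its horizon depends only on the accuracy and the number of states.

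**Multiple time scales.** Hierarchies of time scales in Markov chains are classical (Simon and Ando, 1961; Freidlin and Wentzell, 1984). Weighing a transition by its stationary flux appears in the perturbation theory of Solan and Vieille (2003). Replacing widely separated numbers by moderately separated ones is familiar from Frank and Tardos (1987). Our construction draws on these ideas, with one hierarchy serving all policies at once.

## 6 Conclusion

We asked whether control over the source can replace a correct anchor when the expert is less patient than the target. With $n$ states it can, uniformly over targets, at the sharp rates $H_1^{-1/(n-1)}$ for reward transfer and $H_1^{-1/n}$ for cloning. The lower bounds stay constant once $n$ is of order $\log H_1$. Beyond that size, a uniform guarantee needs an anchor, a second source, or further structure.

## References

Akian, M., and Gaubert, S. (2013). Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953.

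Batra, N. (2026). From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.

Cao, H., Cohen, S., and Szpruch, Ł. (2021). Identifiability in inverse reinforcement learning. *NeurIPS*.

Cover, T., and Thomas, J. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Feinberg, E., and Huang, J. (2015). On the reduction of total-cost and average-cost MDPs to discounted MDPs. arXiv:1507.00664.

Frank, A., and Tardos, É. (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7.

Freidlin, M., and Wentzell, A. (1984). *Random Perturbations of Dynamical Systems*. Springer.

Grand-Clément, J., and Petrik, M. (2023). Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. arXiv:2302.00036.

Hao, G.-Y., van der Laan, L., Bibaut, A., and Kallus, N. (2026). Reward transfer from inverse reinforcement learning: A coupled minimax approach. arXiv:2605.27834.

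Kalouptsidi, M., Scott, P., and Souza-Rodrigues, E. (2021). Identification of counterfactuals in dynamic discrete choice models. *Quantitative Economics* 12.

Kleine Buening, T., Villin, V., and Dimitrakakis, C. (2024). Environment design for inverse reinforcement learning. *ICML*.

Morris, W. (2012). Efficient computation of a canonical form for a generalized P-matrix. arXiv:1204.6345.

Ng, A., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations. *ICML*.

Rolland, P., Viano, L., Schürhoff, N., Nikolov, B., and Cevher, V. (2022). Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*.

Schlaginhaufen, A., and Kamgarpour, M. (2024). Towards the transferability of rewards recovered via regularized inverse reinforcement learning. *NeurIPS*.

Simon, H., and Ando, A. (1961). Aggregation of variables in dynamic systems. *Econometrica* 29.

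Solan, E., and Vieille, N. (2003). Perturbed Markov chains. *Journal of Applied Probability* 40.

Villin, V., Freihaut, T., Schlaginhaufen, A., Dimitrakakis, C., Kamgarpour, M., and Ramponi, G. (2026). Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296.

## Appendix A: Proofs for Section 2

**Proof of Lemma 2.1.** Let $w=\widehat r-r^\star\in U_1$. Since $J_s(\pi;\widehat r)\le J_s(\widehat\pi;\widehat r)$,

$$
J_s(\pi;r^\star)-J_s(\widehat\pi;r^\star)\le\langle d_s^{\widehat\pi}-d_s^\pi,w\rangle\le\mathrm{sen}(P_1)\|w\|_\infty .
$$

Choosing $\|\widehat r\|_\infty\le R$ gives the upper bound.

For the lower bound, take $w\in U_1$ with $\|w\|_\infty\le1$. The rewards $Rw$ and $-Rw$ produce the same expert, so any rule returns the same $\widehat\pi$ for both. The expected regularization penalty is nonnegative, so $J_s(\widehat\pi;Rw)+J_s(\widehat\pi;-Rw)\le0$. Hence, for all $s,\pi,\pi'$,

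$$
2\,\mathfrak R_{\rm IRL}(P_1)\ge J_s(\pi;Rw)+J_s(\pi';-Rw). \tag{4}
$$

Each penalty is at most $\tau_2\log|\mathcal A|$. Maximizing over $s,\pi,\pi',w$ proves the claim. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 3.1

Put $N=\|B_2V\|_{\rm occ}$. By (2), $\delta|V(s)|\le N$ for all $s$, so $\delta|V(s)-V(t)|\le2N$. It remains to treat the fluxes.

Fix $d=d_{s_0}^\pi$, with state marginal $d(s)$. For $s\ne t$, set

$$
F(s,t)=\sum_ad(s,a)p(s,a,t)+\delta d(s)1\{t=s_0\}.
$$

By (2), $\sum_{s\ne t}F(s,t)\{\phi(t)-\phi(s)\}=0$ for every function $\phi$. Also,

$$
g(s):=\sum_{t\ne s}F(s,t)\{V(s)-V(t)\}=\sum_ad(s,a)\{(B_2V)(s,a)-\delta V(s_0)\},
$$

so $\sum_s|g(s)|\le2N$.

Suppose $V(z)>V(x)$. Let $\phi=(V-V(x))_+$ and $\chi=1\{V>V(x)\}$. Then

$$
2N\ge\sum_s\chi(s)g(s)=\sum_{s\ne t}F(s,t)\bigl[\phi(t)-\phi(s)-\chi(s)\{V(t)-V(s)\}\bigr].
$$

Every bracket is nonnegative by convexity of the positive part. The bracket at $(x,z)$ equals $V(z)-V(x)$. Thus $F(x,z)|V(x)-V(z)|\le2N$. If $V(z)<V(x)$, apply the same argument to $-V$. Maximizing over $d$ completes the proof. ∎

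### B.2 Proof of Theorem 3.2

Let $c_i'=\lambda_ic_i$. The $\lambda_i$ are nondecreasing and the $c_i'$ are nonincreasing. Moreover $c'_{i_0}=\varepsilon$, and $c'_{i+1}\ge\varepsilon c'_i$ for $i\ge i_0$. Since $\delta'=c_n'$, this proves (a).

The sum in (b) is at most $\lambda_{i(s,t)}c(s,t)\le c'_{i(s,t)}\le\varepsilon$.

For (c), note that $\lambda_{l+1}>\lambda_l$ implies $c'_{l+1}=\varepsilon c'_l$. So for $j\le i$, either $\lambda_j=\lambda_i$ or $c_i'\le\varepsilon c_j'$. In both cases,

$$
0\le c_i(\lambda_i-\lambda_j)\le\varepsilon c_j'. \tag{5}
$$

Let $u=B[\delta',p']v$. Orient the tree edges, and let $y_j$ be the increment of $v$ across edge $j$. Fix a root $o$. Define $V$ by setting $V(o)=\lambda_nv(o)$ and giving it increment $\lambda_jy_j$ across edge $j$. With $N=\|B_2V\|_{\rm occ}$, Lemma 3.1 gives $c_j'|y_j|\le2N$.

Expanding differences along tree paths, with signs given by the orientation,

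$$
(u-B_2V)(s,a)=\sum_{t\ne s}p(s,a,t)\sum_{j\in{\rm path}(s,t)}\pm(\lambda_{i(s,t)}-\lambda_j)y_j
+\delta\sum_{j\in{\rm path}(s,o)}\pm(\lambda_n-\lambda_j)y_j .
$$

Take absolute values and average under a target occupancy $d$. We have $\sum_ad(s,a)p(s,a,t)\le c_{i(s,t)}$. By (5), each triple $(s,t,j)$ therefore contributes at most $\varepsilon c_j'|y_j|\le2\varepsilon N$. Since $\delta=c_n$, the last sum contributes at most $2(n-1)\varepsilon N$. Hence

$$
\|u-B_2V\|_{\rm occ}\le2(n-1)\{n(n-1)+1\}\varepsilon N\le2n^3\varepsilon N .
$$

Since $2n^3\varepsilon\le1/2$, it follows that $N\le2\|u\|_{\rm occ}$. Therefore

$$
\mathrm{osc}(u)=\mathrm{osc}(u-B_2V)\le4n^3\varepsilon N\le8n^3\varepsilon\|u\|_{\rm occ}.\qquad∎
$$

### B.3 Proof of Proposition 3.3

Write $\theta=n^3\varepsilon\le1/16$. We use a maximum principle. If $w=B[\delta',\bar p]v$ for nonnegative rates $\bar p$, then evaluating $w$ at a minimizer and at a maximizer of $v$ gives

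$$
\min_s\max_aw(s,a)\ \le\ \delta'v\ \le\ \max_s\min_aw(s,a). \tag{6}
$$

**Part (a).** Take $i_0=1$. Let $\ell(s,a)=\sum_{t\ne s}p'(s,a,t)$ and $p''=p'/(1+\ell)$. Theorem 3.2(b) gives $\|\ell\|_{\rm occ}\le n^2\varepsilon\le\theta/2$. For the table $(\delta',p'')$, the left side of (3) is at most $2\le H_1\delta'$. This table is the source.

Write $w=B[\delta',p'']v$, and put $u=B[\delta',p']v$. Then

$$
u=w+\ell\,(w-\delta'v). \tag{7}
$$

By (6), $|\delta'v|\le M$. Thus $u\ge w-2M\ell$ on all rows, and $u\le w+2M\ell$ on the support of $\widehat\pi$. In particular, both $\|u_-\|_{\rm occ}$ and $\langle d_s^{\widehat\pi},u\rangle$ are at most $(1+\theta)M$.

Using $|u|=u+2u_-$ and Theorem 3.2(c),

$$
\|u\|_{\rm occ}\le3(1+\theta)M+\mathrm{osc}(u)\le3(1+\theta)M+8\theta\|u\|_{\rm occ}.
$$

So $\|u\|_{\rm occ}\le7M$ and $\mathrm{osc}(u)\le56\theta M$. The two comparisons between $u$ and $w$ now give

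$$
\langle d_s^\pi-d_s^{\widehat\pi},w\rangle\le\mathrm{osc}(u)+2\theta M\le58\theta M .
$$

**Part (b).** Take $i_0=2$. Call the jumps between the two endpoints of tree edge 1 *exceptional*. Now let $\ell(s,a)$ be the sum of the nonexceptional rates $p'(s,a,t)$. Again $\|\ell\|_{\rm occ}\le n^2\varepsilon$. Put $p''=p'/(1+\ell)$. In each row, the nonexceptional rates of $p''$ sum to at most $\min\{1,\ell\}$.

Let $\sigma$ be the largest exceptional rate of $p''$. Name the endpoints $x,z$ so that $\sigma=p''(x,a_0,z)$ for some action $a_0$.

*Construction.* We define linear maps $v\mapsto\tilde v$ and $v\mapsto w$, and write $w''=B[\delta',p'']\tilde v$. If $\sigma\le4$, take $\tilde v=v$ and $w=w''$.

If $\sigma>4$, let $\kappa=4/\sigma$. Set $\tilde v(x)=\kappa v(x)+(1-\kappa)v(z)$ and $\tilde v=v$ elsewhere. As a function of $v$, $w''$ has the form of a table with the same $\delta'$ and these changes to $p''$:

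- At a state other than $x$ and $z$, the rate to $x$ is split between $x$ and $z$ in proportions $\kappa$ and $1-\kappa$.
- At $z$, the rate to $x$ is multiplied by $\kappa$.
- At $(x,a)$, the rate to $z$ becomes $\kappa p''(x,a,z)-(1-\kappa)b_a$, where $b_a=\delta'+\sum_{t\ne x,z}p''(x,a,t)\le2$.

The rates in each row sum to at most 5. Only the rate in the last item can be negative. It is at least $-b_a$, and for $a=a_0$ it is at least 2.

Let $D=w''(x,a_0)-\delta'v(x)$ be the jump part of row $(x,a_0)$. Set $w(x,a)=w''(x,a)+b_aD$ for $a\ne a_0$, and $w=w''$ on all other rows. This makes every rate nonnegative.

In both cases, $v\mapsto w$ is the operator of a table whose jump rates sum to at most 15 in each row. Since $16\le H_1\delta'$, it satisfies (3). This table is the source.

*Sensitivity.* Suppose $\|w\|_\infty\le1$. By (6), $|\delta'v|\le1$. Hence $|\delta'\tilde v|\le1$ and, when $\sigma>4$, $|D|\le2$. It follows that $|w''-w|\le2\min\{2,\varepsilon+\ell\}$ and $\|w''\|_\infty\le5$.

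Let $u=B[\delta',p']\tilde v$. As in (7), $u=w''+\ell(w''-\delta'\tilde v)$. So $|u-w|\le2\varepsilon+8\ell$, which gives $\|u-w\|_{\rm occ}\le5\theta$ and $\|u\|_{\rm occ}\le2$. By Theorem 3.2(c),

$$
\mathrm{osc}(w)\le\mathrm{osc}(u)+10\theta\le26\theta.\qquad∎
$$

## Appendix C: Proofs for Section 4

### C.1 Upper bounds

**Theorem 4.1.** Take $\varepsilon=(16/H_1)^{1/(n-1)}\le16H_1^{-1/(n-1)}$. If $n^3\varepsilon\le1/16$, use Proposition 3.3(b). Otherwise every source has $\mathrm{sen}(P_1)\le2<32n^3\varepsilon$. Lemma 2.1 completes the proof. ∎

**Theorem 4.3.** Take $\varepsilon=(2/H_1)^{1/n}$. Regret never exceeds $2R$, so we may assume $n^3\varepsilon\le1/16$ and use the source of Proposition 3.3(a).

Let $v$ be the optimal source value and $w=B_1v$. The Bellman equation gives $w\ge r^\star$, with equality on the support of $\pi_1^\star$. Taking $M=R$,

$$
\langle d_s^\pi-d_s^{\pi_1^\star},r^\star\rangle\le\langle d_s^\pi-d_s^{\pi_1^\star},w\rangle\le58n^3\varepsilon R.\qquad∎
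$$

**Proposition 4.4.** Regret never exceeds $2R+\tau\log|\mathcal A|$, so we may again assume $n^3\varepsilon\le1/16$.

The empirical law $\widehat q$ of $m$ draws from a law $q$ on $\mathcal A$ satisfies $\Pr\{\mathrm{KL}(\widehat q\|q)>x\}\le(m+1)^{|\mathcal A|}e^{-mx}$ (Cover and Thomas, 2006, Theorem 11.2.1). So $\mathrm{KL}(\widehat\pi\|\pi_1^\star)\le\Lambda/m$ at all states, except with probability $\alpha/2$. The probability of observing any action with $\pi_1^\star(a\mid s)<e^{-\Lambda}$ is at most $nm|\mathcal A|e^{-\Lambda}\le\alpha/2$.

Outside these events, $w=r^\star-\tau\log\pi_1^\star\in U_1$ satisfies the conditions of Proposition 3.3(a) with $M=R+\tau\Lambda$. For every $\pi$,

$$
J_s(\pi;r^\star)=\langle d_s^\pi,w\rangle-\tau\langle d_s^\pi,\log(\pi/\pi_1^\star)\rangle-\tau\log|\mathcal A| .
$$

The second inner product is nonnegative for every $\pi$, and it is at most $\Lambda/m$ for $\widehat\pi$. The claim follows. ∎

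### C.2 The ladder target

The *ladder* has states $0,\dots,n-1$ and actions stay, step, skip, and fall. From $s$, these aim at $s$, $s+1$, $s+2$, and $0$. A move from $s$ to $t\ne s$ succeeds with probability $\eta^{\max(s,t)}$, and otherwise the state does not change. The discount satisfies $1-\gamma_2=\eta^n$.

A row is *idle* if it aims at its own state, aims outside the state space, or uses an additional action. Idle rows leave the state unchanged. The remaining rows are

$$
S_j=(j-1,\text{step}),\quad F_j=(j,\text{fall})\quad(1\le j<n),\qquad K_j=(j-2,\text{skip})\quad(2\le j<n).
$$

Let $\mathcal T$ consist of the point masses at idle rows and, for each $j\ge2$, the uniform distributions on $\{S_j,F_j\}$ and on $\{K_j,F_j\}$.

As $\eta\to0$, each element of $\mathcal T$ is the limit of $d_0^\pi$ for a deterministic policy that does not use $F_1$:

- For an idle row, step up to its state and take that row forever. Each earlier state has occupancy $O(\eta)$.
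- For the other elements, step up to $j-1$ or $j-2$, move to $j$, fall, and repeat. Let $p_s$ be the jump rate at a state $s$ of this cycle. Flow balance gives $d(t)(\delta+p_t)=d(s)p_s$ for successive states $s$ and $t\ne0$. Since $\delta/p_t\to0$, the occupancy is asymptotically proportional to $1/p_s$. Exactly two rows have the smallest rate, $\gamma_2\eta^j$.

Likewise, the cycle $0\to1\to0$ has as its limit the uniform distribution on $\{S_1,F_1\}$.

The *modified ladder* differs only in that $F_1$ succeeds with probability one. The limits in $\mathcal T$ are unchanged, and the cycle $0\to1\to0$ now has the point mass at $S_1$ as its limit.

Below, $o(1)$ tends to zero with $\eta$, uniformly over sources.

**Lemma C.1 (Forced separation of scales).** *For any source and $1\le t<n$, let $w_t=B_1\mathbf 1_{\{t\}}$. Let $N_t$ be the maximum of $|w_t|$ over rows other than $F_1$. Suppose that, for some $\varepsilon\le1/8$:*

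*(i) $|\langle\nu-\nu',w_t\rangle|\le\varepsilon N_t$ for all $\nu,\nu'\in\mathcal T$ and $t\ge1$;*

*(ii) $|w_t(S_1)|\le2\varepsilon N_t$ for $t\ge2$.*

*Then $1/H_1\le(8\varepsilon)^{n-1}|w_1(S_1)|$.*

*Proof.* The function $w_t$ is at least $1/H_1$ on rows at state $t$ and is nonpositive elsewhere. Comparing with the rows $(0,\text{stay})$ and $(t,\text{stay})$ in (i) gives $|\langle\nu,w_t\rangle|\le\varepsilon N_t$ for every $\nu\in\mathcal T$. So $|w_t|\le\varepsilon N_t$ on idle rows, and for $j\ge2$,

$$
|w_t(F_j)+w_t(S_j)|\le2\varepsilon N_t,\qquad|w_t(F_j)+w_t(K_j)|\le2\varepsilon N_t. \tag{8}
$$

Let $j\ge2$ and $j\ne t$. Then $w_t(F_j)\le0$. The rows $S_j$ and $K_j$ lie at different states, so $w_t$ is nonpositive on at least one of them. By (8), $|w_t(F_j)|\le2\varepsilon N_t$, and then

$$
|w_t|\le4\varepsilon N_t\quad\text{on }F_j,\ S_j,\ K_j. \tag{9}
$$

Since $N_t>0$ and $4\varepsilon<1$, we can locate the maxima. For $t=1$, we get $N_1=|w_1(S_1)|$. For $t\ge2$, (ii) shows that $N_t$ is attained at $F_t$, $S_t$, or $K_t$. Then (8) gives $|w_t(S_t)|\ge(1-4\varepsilon)N_t\ge N_t/2$.

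For $1\le t\le n-2$, the row $S_{t+1}$ lies at state $t$. Therefore, by (9),

$$
\tfrac12N_{t+1}\le|w_{t+1}(S_{t+1})|=\gamma_1P_1(t+1\mid S_{t+1})\le1-\gamma_1P_1(t\mid S_{t+1})=w_t(S_{t+1})\le4\varepsilon N_t .
$$

Finally, $1/H_1\le w_{n-1}(n-1,\text{stay})\le\varepsilon N_{n-1}\le(8\varepsilon)^{n-1}N_1$. ∎

### C.3 Lower bounds

**Theorem 4.1.** Take the ladder and any source. Let $\mathrm{sen}_0\le\mathrm{sen}(P_1)$ be the sensitivity computed with starting state 0 only. For some $\varepsilon_0=\mathrm{sen}_0+o(1)$, the averages of $w_t$ under any two of the limiting distributions differ by at most $\varepsilon_0\|w_t\|_\infty$.

Suppose $\varepsilon_0\le1/16$. Comparing the cycle $0\to1\to0$ with the stay rows at $0$ and $t$ gives

$$
|w_t(S_1)+w_t(F_1)|\le2\varepsilon_0\|w_t\|_\infty .
$$

Hence $\|w_t\|_\infty\le N_t+2\varepsilon_0\|w_t\|_\infty$, so $\|w_t\|_\infty\le2N_t$. For $t\ge2$ both summands are nonpositive, so $|w_t(S_1)|\le4\varepsilon_0N_t$.

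Lemma C.1 now applies with $\varepsilon=2\varepsilon_0$. Since $\|w_1\|_\infty\le1$, it gives $1/H_1\le(16\varepsilon_0)^{n-1}$. This inequality is trivial if $\varepsilon_0>1/16$. Thus every source satisfies

$$
\mathrm{sen}_0\ge\tfrac1{16}H_1^{-1/(n-1)}-o(1). \tag{10}
$$

Apply Lemma 2.1 and let $\eta$ and $\tau_2$ tend to zero. ∎

**Corollary 4.2.** Let $\bar d$ be the occupancy of the uniform policy on the ladder, started at 0. Flow balance for the set $\{k,\dots,n-1\}$, divided by $\eta^k$, gives

$$
\bar d(k)=\bar d(k-1)+\bar d(k-2)+o(1)\qquad(k\ge1,\ \bar d(-1):=0).
$$

So, for small $\eta$, every row has mass at least $2^{-n}/|\mathcal A|$.

For $\lambda\in[0,1]$, the mixture $(1-\lambda)\bar d+\lambda d_0^\pi$ is the occupancy of a stationary policy. By the chain rule for KL divergence and $\mathrm{KL}\le\chi^2$, its penalty is at most $\tau_2\lambda^22^n|\mathcal A|$.

Choose $w,\pi,\pi'$ attaining $\mathrm{sen}_0$, and insert the two mixed policies in (4):

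$$
\mathfrak R_{\rm IRL}(P_1)\ge\tfrac12\lambda R\,\mathrm{sen}_0-\tau_2\lambda^22^n|\mathcal A| .
$$

Use (10), maximize over $\lambda\in[0,1]$, and let $\eta\to0$. ∎

**Theorem 4.3.** Take the modified ladder and any source. Let $w\in U_1$ with $w\ge-M$, and let $\widehat\pi$ be deterministic with $w\le M$ on its support.

The reward $r=\min\{w,M\}$ is bounded by $M$. It is at most $w$, with equality on the support of $\widehat\pi$. All policies have the same source value under $w$, so $\widehat\pi$ is source-optimal for $r$. Rescaling $r$ gives

$$
\langle d_0^\pi-d_0^{\widehat\pi},r\rangle\le M\,\mathfrak R_{\rm BC}(P_1)/R\qquad\text{for all }\pi .
$$

Now suppose $|w|\le M$ off $F_1$ and $w(F_1)\ge-M$. The policies that generate $\mathcal T$ avoid $F_1$, so each can serve as $\widehat\pi$. Hence, for some $\varepsilon=\mathfrak R_{\rm BC}(P_1)/R+o(1)$,

$$
\langle\nu-\nu',w\rangle\le\varepsilon M\quad\text{and}\quad w(S_1)-\langle\nu',w\rangle\le\varepsilon M\qquad(\nu,\nu'\in\mathcal T). \tag{11}
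$$

Apply (11) with $M=N_t$, taking $w=w_1$ for $t=1$ and $w=-w_t$ for $t\ge2$. In each case $w(F_1)\ge0$. The first inequality gives condition (i) of Lemma C.1. For $t\ge2$, the second inequality with $\nu'$ at $(t,\text{stay})$ gives $|w_t(S_1)|\le\varepsilon N_t$, which implies (ii).

Apply (11) once more, with $w=-w_1$, $M=1$, and $\nu'$ at $(1,\text{stay})$. This gives $|w_1(S_1)|\le\varepsilon$.

If $\varepsilon\le1/8$, Lemma C.1 yields $1/H_1\le(8\varepsilon)^n$. This inequality is trivial otherwise. Letting $\eta\to0$ completes the proof. ∎

### C.4 Proof of Theorem 4.5

Put $\Delta=1-H_1/H_2$. For the replica, $B_1v=B_2v+(\gamma_2-\gamma_1)P_2v$ and $\|v\|_\infty\le H_1\|B_1v\|_\infty$. So $\mathrm{sen}(P_1)\le2\Delta$, and Lemma 2.1 gives the upper bound.

For the lower bound, by Lemma 2.1 with $\tau_2\to0$, it suffices to find a target on which every source has $\mathrm{sen}(P_1)\ge c\Delta$. Take states $0,\dots,L$ with deterministic moves $-$, $0$, $+$. Blocked moves and additional actions stay in place.

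If $H_2<41$, take $L=1$ and $w=B_1\mathbf 1_{\{1\}}$. From state 0, staying has average $w(0,0)\le0$. Moving once and then staying has average at least

$$
-(1-\gamma_2)\gamma_1+\gamma_2(1-\gamma_1)=\Delta/H_1\ge\Delta/41 .
$$

Now let $H_2\ge41$. Put $h=1/(H_2-1)$ and $L=\lfloor1/(40h)\rfloor$, so that $1/80\le hL\le1/40$. Let $\varepsilon=20\,\mathrm{sen}(P_1)$. We may assume $\varepsilon\le1/400$.

*Step 1: matching the shaping spaces.* For $w\in U_1$, let $V$ be its optimal unregularized target value. Then $B_2V-w\ge0$, and its average under any occupancy is at most $\mathrm{osc}(w)$. Every row lies on a cycle of length at most two, so some occupancy gives it mass at least $1/2$. Thus $\|w-B_2V\|_\infty\le2\,\mathrm{osc}(w)$.

For $y\in\mathbb R^L$, let $V_y(k)=\sum_{i\le k}y_i$ and $u_y=B_2V_y/\gamma_2$. With $y_0=y_{L+1}=0$,

$$
u_y(k,0)=hV_y(k),\qquad u_y(k,+)=hV_y(k)-y_{k+1},\qquad u_y(k,-)=hV_y(k)+y_k .
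$$

Define $\Pi w=w(0,0)+u_y$, where $y_i=w(i-1,0)-w(i-1,+)$. This is a projection onto $U_2$ with $\|I-\Pi\|_\infty\le5$. Hence $\|w-\Pi w\|_\infty\le(\varepsilon/2)\|w\|_\infty$ on $U_1$.

So $\Pi$ is injective on $U_1$ and, by dimension, maps it onto $U_2$. There is therefore a linear map $y\mapsto v_y$ with $\Pi B_1v_y=u_y$. It satisfies $\|B_1v_y\|_\infty\le2\|y\|_\infty$, and

$$
\|B_1v_y-u_y\|_\infty\le\varepsilon\|y\|_\infty,\qquad(B_1v_y)(i-1,0)-(B_1v_y)(i-1,+)=y_i. \tag{12}
$$

Write $(1-\gamma_1)v_y(k)=\langle\phi_k,y\rangle$. The maximum principle for the stay action gives, for $\|y\|_\infty\le1$,

$$
h\min V_y-\varepsilon\le\langle\phi_k,y\rangle\le h\max V_y+\varepsilon. \tag{13}
$$

Let $\sigma_k\in\mathbb R^L$ be the indicator of the first $k$ coordinates, and put $\zeta=\varepsilon+\max_k\|\phi_k-h\sigma_k\|_1$. By (13), $\zeta\le hL+2\varepsilon\le0.03$.

*Step 2: the increments are nearly diagonal.* Let $D_i=\phi_i-\phi_{i-1}$, $T=\sum_iD_{ii}$, and $W=\sum_{i\ne l}|D_{il}|$.

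If $k$ maximizes $v_y$ and $\|y\|_\infty\le1$, then $(B_1v_y)(k,a)\ge\langle\phi_k,y\rangle$ for all $a$. By (12), $y_{k+1}\le\zeta$ and $y_k\ge-\zeta$.

Fix $i$. Take $y_l\in(\zeta,1]$ for $l<i$ and $y_l\in[-1,-\zeta)$ for $l>i$. The maximizer must be $i$ if $y_i\in(\zeta,1]$, and $i-1$ if $y_i\in[-1,-\zeta)$. So $\langle D_i,y\rangle$ is nonnegative in the first case and nonpositive in the second. This implies $D_{ii}\ge0$ and, letting $y_i\to\pm\zeta$,

$$
\Bigl|\sum_{l\ne i}D_{il}y_l\Bigr|\le\zeta D_{ii}.
$$

Each $y_l$ ranges over an interval of length $1-\zeta$, so $(1-\zeta)\sum_{l\ne i}|D_{il}|\le2\zeta D_{ii}$. Summing over $i$ gives $W\le2.1\,\zeta T$.

Taking $y=\mathbf 1$ in (13) gives

$$
T-W\le\langle\phi_L-\phi_0,\mathbf 1\rangle\le hL+2\varepsilon. \tag{14}
$$

Hence $T\le0.033$ and $W\le0.07\,\zeta$.

*Step 3: each edge costs a source step.* Let $y$ be the $l$-th basis vector. By (12), $1\le\gamma_1(\max v_y-\min v_y)$. So $\gamma_1>0$ and

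$$
\sum_i|D_{il}|\ge h_1:=1/(H_1-1)\ge h. \tag{15}
$$

In particular, $T+W\ge h_1L\ge hL$.

*Step 4: improving the bound on $W$.* By (15), $\sum_l(h-D_{ll})_+\le W$. With (14), this gives $\sum_l|D_{ll}-h|\le3W+2\varepsilon$. Therefore $\|\phi_k-\phi_0-h\sigma_k\|_1\le4W+2\varepsilon$ for all $k$.

Applying (13) to nonnegative $y$ shows that the negative part of $\phi_0$ has mass at most $\varepsilon$. Also,

$$
\langle\phi_0,\mathbf 1\rangle\le hL+\varepsilon-(T-W)\le2W+\varepsilon .
$$

So $\|\phi_0\|_1\le2W+3\varepsilon$, and $\zeta\le6(W+\varepsilon)$. Together with $W\le0.07\,\zeta$, this yields $W\le\varepsilon$.

Finally, (14) and (15) give $h_1L\le T+W\le hL+4\varepsilon$. Thus

$$
\varepsilon\ge\frac{hL}4\Bigl(\frac{h_1}h-1\Bigr)\ge\frac1{320}\cdot\frac{H_2-H_1}{H_1-1}\ge\frac\Delta{320}.\qquad∎
$$

## Appendix D: Limitations and Future Work

The designer is assumed to know the target kernel and to be able to build any source kernel. The lower bounds persist under restrictions on the source, but the upper bounds may not. Theorem 4.1 also uses exact log-probabilities, including those of rarely chosen actions. Our finite-sample guarantee covers only cloning, with exponent $1/n$.

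The exponents in Theorems 4.1 and 4.3 are sharp with at least four actions. We have not optimized the factor $n^3$. At a fixed positive target temperature, our bounds place the exponent for reward transfer between $1/(n-1)$ and $2/(n-1)$, and its exact value remains open. So does the joint dependence on $n$, $H_1$, and $H_2$ between the two regimes studied here.
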